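# How Much of a Join Must Coreset Selection Search? Tight Exponents under SETH for Group-based Gradient Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

RECON selects a training coreset from a join of $N$ tuples without storing the join. It maximizes the average similarity between groups of joined tuples and the coreset, a problem called GGEM. However, its approximation guarantee requires on the order of $N$ candidate evaluations. We ask how far this cost can be reduced.

We determine the optimal power of $N$, up to factors polynomial in the input size, under the randomized Strong Exponential Time Hypothesis (SETH). We consider tree-shaped joins with any number of tables, a group key in the base table, and distances normalized by the per-table maxima. Suppose that the optimal average similarity is at least $u$. Then the optimal exponent of $N$ for a constant-factor approximation is $\max\{0,1-2u\}$ for the distance computed by RECON's dynamic program. It is $\max\{0,2(1-u)^2-1\}$ for the Euclidean distance used in RECON's analysis. The algorithm works for every coreset size. With any smaller exponent, one cannot even find a coreset of positive similarity. For a one-tuple coreset, we also obtain tight approximation ratios for the gradient error bound at each exponent $1/2,1/3,1/4,\dots$.

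## 1 INTRODUCTION

*Feature augmentation* joins a base table with other tables, and *coreset selection* replaces the resulting table $T^+$ by a few weighted tuples. Wang et al. [22] combine the two in RECON. They partition $T^+$ into groups and bound the gradient error by the largest distances between each group and its coreset tuple. They then optimize this bound greedily, computing the distances from the individual tables.

This avoids storing the $N$ tuples of $T^+$, but the search is still as large as the join. To obtain the ratio $1-1/e-\epsilon$ for a coreset of size $K$, RECON evaluates $(N/K)\log(1/\epsilon)$ candidates in each of $K$ rounds. The **problem** we study is **which power of $N$ is necessary**.

**Example 1.** *[Optimal exponents.] Suppose that some coreset of size $K$ has average similarity at least $u$, and we want a constant fraction of the optimum. Under SETH, Theorem 4 gives the following optimal exponents of $N$.*

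| Distance | $u\to0$ | $u=0.1$ | $u=0.25$ | $u=0.4$ |
|---|---|---|---|---|
| Sum of per-table distances | 1 | 0.8 | 0.5 | 0.2 |
| Euclidean | 1 | 0.62 | 0.125 | 0 |

*Thus RECON's exponent 1 is optimal if nothing is known about the optimum, and it can be improved for every fixed $u>0$.*

**Key Idea.** An algorithm can search a $\gamma$ fraction of the join's description exhaustively in time about $N^\gamma$. On the remainder, geometry gives a substitute that loses at most half of the largest possible distance. The total loss is $(1-\gamma)/2$. Conversely, a Reed–Solomon code of rate slightly above $\gamma$ forces essentially the same loss.

**Challenges.** Two difficulties arise.

- **(C1)** The hard instance must use small tables. Yet it must give every tuple a maximally distant partner when a formula is unsatisfiable, and keep a sharp gap otherwise.
- **(C2)** A general join is not a product of small parts. Moreover, a substitute must work for all groups at once, since we do not know which groups a coreset tuple serves.

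**Our Methodology.** We certify that every decoding of a word fails by inspecting a constant number of columns of an interleaved code (for **C1**). We cover the join by polynomially many products with small factors, and compute polynomially many substitutes for each factor (for **C2**).

**Contributions.** In the setting of § 3, we prove the following.

(1) Under SETH, additive error $\delta\in(0,1/2)$ in the normalized distance $D$ of § 3 requires exponent $1-2\delta$. Candidate sets that approximate every tuple on every group need this exponent unconditionally (§ 4).

(2) A deterministic algorithm builds such a candidate set with exponent $1-2\delta+\epsilon$. This determines the exponent of GGEM for every $u$, under SETH (§ 5).

(3) For $K=1$ and each integer $k\ge2$, exponent $1/k+\epsilon$ suffices to approximate the Euclidean error bound within $\sqrt{2k/(k+1)}+\epsilon$. The ratio is $2k/(k+1)+\epsilon$ for the sum of per-table distances. Both trade-offs are tight under SETH (§ 6).

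## 2 RELATED WORK

**Coreset selection.** The reduction from gradient matching to facility location is due to Mirzasoleiman et al. [17], and the sampled greedy algorithm is from [16]. Wang et al. [22] introduce GGEM and prove that it is submodular and NP-hard to solve exactly. We know of no earlier matching trade-off between accuracy and the power of $N$ for this problem.

**Optimization over joins.** Coresets and clustering over joins are studied in [7, 9, 10]. The recent algorithms [9, 10] take the number of tables and the dimension to be constants, whereas both may grow here. Abo-Khamis et al. [4] prove that approximating an SVM gradient over a join is #P-hard. That result concerns evaluation. The GGEM objective is easy to evaluate, and its difficulty lies in the search.

**Center problems.** Charging a set its farthest distance to a center is studied for explicit point sets in [13]. With one group and $K=1$, GGEM is the discrete 1-center problem, whose explicit version has conditional quadratic lower bounds [1]. Exhaustive search is SETH-optimal for exact binary Closest String [2], which is the analogue of our limit $\delta\to0$. In contrast, we give matching bounds for every constant gap $\delta$.

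**Techniques.** Codes are an established way to create gaps under SETH [3, 15, 20]. Refuting a short list of assignments with a union of small witnesses also appears in [6, 12]. Our Lemma 2 adapts the farthest-point iteration of Bădoiu and Clarkson [5]. It uses the right-angle estimate behind the furthest-neighbor approximation of Goel et al. [11]. Partial exhaustive search is standard in exponential-time approximation [8], and our candidate sets are additive versions of approximate Pareto sets [19].

## 3 PROBLEM FRAMEWORK

### 3.1 Joins and Groups

The tables form a tree rooted at the base table. Each edge carries a join condition on pairs of rows that can be tested in polynomial time, so fuzzy joins are included. A tuple of $T^+$ chooses one row from each table and satisfies all conditions. Let $N=|T^+|\ge1$, and let $n$ be the total size of the input. A group key in the base table partitions $T^+$ into nonempty groups $G_1,\dots,G_g$, so $g\le n$.

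### 3.2 The GGEM Problem

Let $x^h$ be the features that tuple $x$ receives from table $h$. Let $\Delta_h$ be the diameter of the feature vectors in that table, and assume that some $\Delta_h>0$. For $p\in\{1,2\}$, define

$$D(x,c)=\frac{\sum_h\|x^h-c^h\|^p}{\sum_h\Delta_h^p}\in[0,1],\qquad D(X,c)=\max_{x\in X}D(x,c).$$

For $p=2$, $D^{1/p}$ is the normalized Euclidean distance of [22, Eq. 8]. For $p=1$, it is the normalized sum computed by [22, Eq. 10]. For nonempty $C\subseteq T^+$, put

$$\Phi(C)=\sum_{i=1}^g\frac{|G_i|}{N}\min_{c\in C}D(G_i,c)^{1/p},\qquad U(C)=1-\Phi(C),$$

and set $U(\emptyset)=0$. Up to scaling, $\Phi$ is RECON's gradient error bound. The utility $U$ is the average similarity.

**Problem (GGEM).** Maximize $U(C)$ subject to $|C|\le K$. We write $\mathrm{OPT}$ for the maximum.

RECON's dynamic program computes all values $D(G_i,c)$ for a given $c$ in time $n^{O(1)}$. A set $\mathcal S\subseteq T^+$ is a **$\delta$-cover** if every $c\in T^+$ has a $w\in\mathcal S$ with

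$$D(G_i,w)\le D(G_i,c)+\delta\quad\text{for all } i.$$

### 3.3 Exponents

The **exponent** of a task is the infimum of all $\gamma\ge0$ for which it has a bounded-error algorithm running in time $N^\gamma n^{O(1)}$. The degree of the polynomial may depend on fixed parameters such as $\gamma,\delta,\epsilon$. It may not depend on $K$ or on the number of tables.

We use the randomized form of **SETH** [14]: for every $\xi>0$ there is a $\kappa$ such that $\kappa$-SAT on $\nu$ variables has no bounded-error algorithm with running time $O(2^{(1-\xi)\nu})$.

**Our scope.** We study the objective of [22] within one label class. Our lower bounds concern this objective, not the true gradient error. The normalization is left unspecified in [22]. Ours uses the per-table distances that RECON pre-computes, and § 5 depends on this choice. Upper bounds count arithmetic operations, square roots and comparisons at unit cost. Their polynomial factors have large degree, so we make no claim about practical speed.

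## 4 LOWER BOUNDS IN THE JOIN SIZE

We first describe a family of joins (§ 4.1). We then use it for a bound on running time (§ 4.2) and a bound on cover size (§ 4.3).

### 4.1 A Join Defined by Tests

Fix a finite field $\mathbb F$, an integer $m$ and a number $\eta>0$. For a growing integer $M$, let $\Sigma=\mathbb F^M$. We call the elements of $[M]$ *columns* and those of $\Sigma^m$ *words*.

A *test* is a pair $y=(S,\pi)$ with $S\subseteq[M]$ and $\pi\in(\mathbb F^S)^m$. A word $w$ *matches* $y$ if $w_h|_S=\pi_h$ for every $h\in[m]$.

Let $L=\lceil\eta^{-2}\ln(10|\Sigma|)\rceil$. Choose a string $\chi(\sigma)\in\{0,1\}^L$ for each $\sigma\in\Sigma$, so that strings of distinct symbols have relative Hamming distance in $[1/2-\eta,1/2+\eta]$. By Hoeffding's inequality, independent uniform strings fail with probability at most $|\Sigma|^2e^{-2\eta^2L}\le1/100$.

Given a set $Y$ of tests, build the following equi-join.

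- The base table has one row. It joins every row of a *hub*, whose rows are $Y\cup\{\star\}$.
- The hub has children $T_1,\dots,T_m$. Table $T_h$ has a row $(\star,\sigma)$ for each $\sigma\in\Sigma$. It also has a row $(y,\sigma)$ for each $y=(S,\pi)\in Y$ and each $\sigma$ with $\sigma|_S=\pi_h$. The first entry is the join key.
- Each $T_h$ has $L$ children. Each child has two rows, with one-dimensional features 0 and 1. Through foreign keys, $(\star,\sigma)$ selects the bits of $\chi(\sigma)$, and $(y,\sigma)$ selects their complements. No other table has features.

The joined tuples are $(\star,w)$ for all words $w$, and $(y,w)$ whenever $w$ matches $y$. For both values of $p$, $D$ is relative Hamming distance on $mL$ bits. Comparing the $m$ strings one at a time gives the first two facts below, and counting rows gives the third.

- **(F1)** $D((\star,w),(\star,w'))\le1/2+\eta$.
- **(F2)** If $w$ and $w'$ agree in $am$ positions, then $D((\star,w),(y,w'))\le(1+a)/2+\eta$. If $w=w'$, this distance is 1.
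- **(F3)** $N\le(|Y|+1)|\Sigma|^m$. The input size and the construction time are at most $|\Sigma|\cdot\mathrm{poly}(|Y|,M)$.

### 4.2 Lower Bound on the Running Time

**Theorem 1.** *Assume SETH. Let $p\in\{1,2\}$, $0<\delta<1/2$ and $0\le\gamma<1-2\delta$. No bounded-error algorithm running in time $N^\gamma n^{O(1)}$ distinguishes the following cases, even when there is a single group:*

*(a) some $c\in T^+$ has $D(T^+,c)\le1-\delta$;*

*(b) every $c\in T^+$ has $D(T^+,c)=1$.*

*Nor can such an algorithm find, in case (a), a set $C$ of any size with $U(C)>0$.*

*Proof.* Suppose that an algorithm distinguishes the cases in time $O(N^\gamma n^\beta)$, where $\beta\ge1$. Choose a rational $R$ with $\gamma<R<1-2\delta$, and put $\eta=(1-2\delta-R)/2$. Choose $m$ so that $s=Rm$ is an integer and

$$(\gamma m+\beta)/s<1. \tag{1}$$

Let $\mathbb F$ have size $2^b\ge m$, and fix distinct $\alpha_1,\dots,\alpha_m\in\mathbb F$. These choices do not depend on $\kappa$.

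[Encoding.] Let $\varphi$ be a $\kappa$-CNF formula on $\nu$ variables. After adding $O(1)$ variables, assume that $\nu=sbM$. Regard an assignment as the coefficient bits of polynomials $f_1,\dots,f_M$ over $\mathbb F$ of degree less than $s$. Each variable then belongs to one column. Encode the assignment by the word whose $h$-th symbol is

$$(f_1(\alpha_h),\dots,f_M(\alpha_h)).$$

Let $w$ be a word and let $A\subseteq[m]$ have size $s$. Interpolation gives a unique assignment $\mathrm{dec}_A(w)$ whose encoding agrees with $w$ on $A$. Its variables in a given column depend only on that column of $w$.

[Tests.] Put $t=\kappa\binom ms$. Let $Y$ consist of the tests $(S,\pi)$ with $|S|\le t$ that have the following property. For every $s$-set $A$, the partial assignment interpolated from $(\pi_h)_{h\in A}$ falsifies a clause whose variables all lie in the columns $S$.

There are at most $(M+1)^t|\mathbb F|^{mt}$ tests to examine. Hence $Y$ has size $\mathrm{poly}(\nu)$ and can be computed in polynomial time. Build the join of § 4.1 for $Y$.

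[Case 1: $\varphi$ is unsatisfiable.] Take any word $w$. For each $A$, choose a clause falsified by $\mathrm{dec}_A(w)$. The chosen clauses involve a set $S$ of at most $t$ columns. The restriction of $w$ to $S$ is therefore a test in $Y$, and $w$ matches it.

Thus every tuple $(\star,w)$ has a partner $(y,w)$. Every tuple $(y,w)$ also has the partner $(\star,w)$. By (F2), case (b) holds.

[Case 2: $\varphi$ is satisfiable.] Let $w^*$ encode a satisfying assignment, and let $c=(\star,w^*)$. Suppose that $w$ matches a test in $Y$. Then every $\mathrm{dec}_A(w)$ falsifies $\varphi$, so $w$ agrees with $w^*$ in fewer than $s$ positions. By (F1) and (F2),

$$D(T^+,c)\le(1+R)/2+\eta=1-\delta.$$

Hence case (a) holds.

[Running time.] By (F3), we decide $\varphi$ in time $\mathrm{poly}(\nu)\,2^{\nu(\gamma m+\beta)/s}$. Repetition absorbs the error from choosing $\chi$. By (1), this contradicts SETH.

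Finally, in case (b) every set has utility 0. We can stop a search algorithm at its time bound and evaluate its output in time $n^{O(1)}$ per tuple. It would therefore distinguish the two cases. □

### 4.3 Lower Bound on the Cover Size

**Theorem 2.** *Let $p\in\{1,2\}$, $0<\delta<1/2$, $0\le\gamma<1-2\delta$ and $\beta\ge0$. There are arbitrarily large joins on which every $\delta$-cover has more than $N^\gamma n^\beta$ tuples.*

*Proof.* Choose $\eta>0$ with $\lambda:=2(\delta+\eta)<1-\gamma$. Then choose $m$ with $(1-\lambda)m>\gamma m+\beta$. Take $\mathbb F=\mathbb F_2$, and let $Y$ contain all tests with $|S|\le m$. Delete the one-row base table and use the hub as the base table, grouped by its key. The groups are $G_\star$ and $G_y$ for $y\in Y$.

Consider $c=(\star,w^*)$. No tuple $(y,w)$ can cover $c$, because

$$D(G_\star,(y,w))=1>1/2+\eta+\delta\ge D(G_\star,c)+\delta.$$

Suppose that $(\star,w)$ covers $c$, and let $B=\{h:w_h\ne w_h^*\}$. For each $h\in B$, choose a column in which these two symbols differ. Let $y$ be the test obtained by restricting $w$ to the chosen columns. Every word matching $y$ differs from $w^*$ throughout $B$. By (F2),

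$$1=D(G_y,(\star,w))\le D(G_y,c)+\delta\le1-\frac{|B|}{2m}+\eta+\delta.$$

Thus $|B|\le\lambda m$. One tuple therefore covers at most $2^m|\Sigma|^{\lambda m}$ of the tuples $(\star,w^*)$, so a cover has at least $2^{-m}|\Sigma|^{(1-\lambda)m}$ tuples. By (F3), $N^\gamma n^\beta\le\mathrm{poly}(M)|\Sigma|^{\gamma m+\beta}$, which is smaller for large $M$. □

## 5 A MATCHING ALGORITHM

The algorithm splits the join into products (§ 5.1) and computes reference points for their factors (§ 5.2). It then builds a cover (§ 5.3) and runs greedy selection on it (§ 5.4). Throughout, $\eta\in(0,1/2]$ is a constant.

### 5.1 Splitting the Join into Products

We may assume that each table has at most two children. To arrange this, attach its children along a path of featureless copies of the table, joined on row identity. This changes neither the joined tuples nor their distances.

A *separator* is a set $Z$ of tables containing the root. Its *pieces* are $Z$ itself and the components that remain after deleting $Z$. There are at most $2|Z|+1$ pieces.

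A *$Z$-cell* is a nonempty set consisting of all joined tuples with prescribed rows in $Z$. There are at most $n^{|Z|}$ cells. Each cell $X$ is a product $\prod_\ell X_\ell$, where the *factor* $X_\ell$ is a set of partial tuples on piece $\ell$. Since $Z$ contains the root, each group is a union of cells. Dynamic programming on the tree counts a factor in polynomial time and lists it in polynomial time per element.

**Lemma 1.** *For every $c\in T^+$, there is a separator $Z$ with $|Z|\le1+3/\eta$ such that every factor of the $Z$-cell containing $c$ has at most $N^\eta$ elements.*

*Proof.* Visit the tables from the leaves upward, marking some of them. At table $v$, let $P_v$ contain $v$ and the descendants reachable from it without meeting a marked table. Let $n_v$ count the joined tuples that agree with $c$ outside $P_v\setminus\{v\}$. Mark $v$ if $n_v>N^\eta$.

The sets $P_v$ of marked tables are disjoint. The parent of each table in $P_v\setminus\{v\}$ lies in $P_v$. Hence no edge connects $P_v\setminus\{v\}$ to $P_{v'}\setminus\{v'\}$ for distinct marked $v,v'$, and the modifications of $c$ on these sets can be combined independently. If $r\ge1$ tables are marked, then

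$$N\ge\prod_{v\text{ marked}}n_v>N^{\eta r},$$

so $r<1/\eta$.

Let $Z$ contain the root, the marked tables and their children. The factor on $Z$ is a singleton. Any other piece $Q$ hangs below an unmarked table $v$ and contains no marked table. Thus $Q\subseteq P_v\setminus\{v\}$, and its factor has at most $n_v\le N^\eta$ elements. □

### 5.2 Anchor Computation

We use Schoenberg's theorem [21]: for finitely many points $a$ in a Euclidean space, there are Euclidean vectors $\psi(a)$ with $\|\psi(a)-\psi(a')\|^2=\|a-a'\|$. If $p=1$, apply it to each table. If $p=2$, keep the features. After scaling and concatenating, we may regard tuples as vectors with

$$D(x,c)=\|x-c\|^2.$$

All norms of tuples below refer to this representation. We extend the notation $D(X,z)=\max_{x\in X}\|x-z\|^2$ to partial tuples and arbitrary points. For a cell $X$,

$$D(X,c)=\sum_\ell D(X_\ell,c_\ell). \tag{2}$$

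The representation need not be computed. Every additional point we use is a convex combination $\mu=\sum_i\lambda_ix_i$ of $O(1)$ partial tuples, and

$$\|z-\mu\|^2=\sum_i\lambda_i\|z-x_i\|^2-\tfrac12\sum_{i,j}\lambda_i\lambda_j\|x_i-x_j\|^2.$$

As a function of $z$, this is a constant plus a sum of known per-row terms. Dynamic programming therefore finds the elements of a factor nearest to and farthest from $\mu$ in polynomial time.

Given a family $\mathcal X$ of nonempty finite sets, call $\mu$ an **anchor** for $z$ if

$$D(X,z)\ge(1-\eta)\big(\|z-\mu\|^2+D(X,\mu)\big)\quad\text{for all }X\in\mathcal X. \tag{3}$$

**Lemma 2.** *Let $t=\lceil\eta^{-2}\ln(9/\eta^2)\rceil$. There is a set $\mathcal M$ of at most $(t+1)|\mathcal X|^{t+1}$ points that contains an anchor for every $z$. It can be computed with at most that many farthest-point queries. Each of its points is a convex combination of at most $t+1$ points of $\bigcup\mathcal X$.*

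*Proof.* Start with one point from each $X\in\mathcal X$. For each point $\mu$ of the latest generation and each $X$, find a farthest point $x\in X$ from $\mu$, and generate $\mu+\eta(x-\mu)$. Let $\mathcal M$ contain all points obtained within $t$ steps.

Fix $z$, and let $E=\min_XD(X,z)$. Some starting point $\mu$ has $\|z-\mu\|^2\le E$.

Suppose that the current $\mu$ violates (3) for $X$. Let $x$ be the chosen farthest point, and put $\tau=\|z-\mu\|$ and $r=\|x-\mu\|$. Then $\|z-x\|^2<(1-\eta)(\tau^2+r^2)$, so

$$2\langle z-\mu,x-\mu\rangle>\eta(\tau^2+r^2).$$

The generated point $\mu'=\mu+\eta(x-\mu)$ satisfies

$$\|z-\mu'\|^2<\tau^2-\eta^2(\tau^2+r^2)+\eta^2r^2=(1-\eta^2)\tau^2.$$

Within $t$ steps, we thus reach either an anchor or a point $\mu$ with $\|z-\mu\|^2\le\eta^2E/9$. In the latter case, the triangle inequality gives, for every $X$,

$$\|z-\mu\|^2+D(X,\mu)\le\big((\eta/3)^2+(1+\eta/3)^2\big)D(X,z)\le(1+\eta)D(X,z).$$

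This also implies (3). □

### 5.3 Cover Construction

Given $\delta\in(0,1/2]$ and $\epsilon>0$, put $\eta=\min\{\delta,\epsilon/2\}$ and $\gamma=1-2\delta+\eta\in(0,1)$.

**Algorithm 1 (Cover).** Start with $\mathcal S=\emptyset$. For each separator $Z$ with $|Z|\le1+3/\eta$:

1. For each piece $\ell$, compute the set $\mathcal M_\ell$ of Lemma 2 for the family $\{X_\ell:X\text{ is a }Z\text{-cell}\}$.
2. For each $Z$-cell $J$ and each piece $\ell$, form $W_\ell\subseteq J_\ell$ by taking one nearest element to each $\mu\in\mathcal M_\ell$.
3. For each such $J$ and each set $A$ of pieces with $\prod_{\ell\in A}|J_\ell|\le N^{\gamma+\eta}$, add $\prod_{\ell\in A}J_\ell\times\prod_{\ell\notin A}W_\ell$ to $\mathcal S$.

**Theorem 3.** *For $p\in\{1,2\}$ and fixed $\delta\in(0,1/2]$ and $\epsilon>0$, Algorithm 1 computes a $\delta$-cover in time $N^{1-2\delta+\epsilon}n^{O(1)}$.*

*Proof.* There are $n^{O(1)}$ choices of $Z,J,A$. There are $O(1)$ pieces, and each $W_\ell$ has size $n^{O(1)}$. Since $\gamma+\eta\le1-2\delta+\epsilon$, the time bound follows.

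Fix $c\in T^+$. Take its separator $Z$ from Lemma 1, and let $J$ be its cell. Define the weight of piece $\ell$ by

$$\omega_\ell=\frac{\sum_{h\text{ in piece }\ell}\Delta_h^p}{\sum_h\Delta_h^p}.$$

The weights sum to 1. Any two partial tuples on piece $\ell$ have squared distance at most $\omega_\ell$.

[Choosing $A$.] Sort the pieces of positive weight by increasing $(\log|J_\ell|)/\omega_\ell$. Let $A$ be the shortest prefix of weight at least $\gamma$. Without its last piece, this prefix has weight below $\gamma$. By the ordering, its sum of $\log|J_\ell|$ is then at most $\gamma\sum_\ell\log|J_\ell|\le\gamma\log N$. The last piece adds at most $\eta\log N$. Hence Step 3 considers $A$.

[Choosing $w$.] For $\ell\in A$, set $w_\ell=c_\ell$. For $\ell\notin A$, take an anchor $\mu\in\mathcal M_\ell$ for $c_\ell$, and let $w_\ell\in W_\ell$ be the element chosen for $\mu$. Then $w\in\mathcal S$.

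[Bounding the loss.] Let $X$ be any $Z$-cell and let $\ell\notin A$. Since $\|w_\ell-\mu\|\le\|c_\ell-\mu\|$, the triangle inequality and (3) give

$$D(X_\ell,w_\ell)\le2\big(\|c_\ell-\mu\|^2+D(X_\ell,\mu)\big)\le\frac{2}{1-\eta}D(X_\ell,c_\ell).$$

Consequently,

$$D(X_\ell,w_\ell)-D(X_\ell,c_\ell)\le\frac{1+\eta}{2}D(X_\ell,w_\ell)\le\frac{1+\eta}{2}\,\omega_\ell.$$

Summing over $\ell\notin A$ and using (2), we obtain

$$D(X,w)-D(X,c)\le\frac{(1+\eta)(1-\gamma)}2\le\frac{1-\gamma+\eta}{2}=\delta.$$

Each group is a union of cells, so the same bound holds for every group. □

By Theorem 2, the exponent $1-2\delta$ is optimal for this task without any complexity assumption.

### 5.4 The Exponent of GGEM

The function $U$ is monotone and submodular [22], and $U(\emptyset)=0$. For such a function, $K$ greedy steps over a set $\mathcal S$ attain at least $1-1/e$ times the best value of at most $K$ elements of $\mathcal S$ [18]. We may assume that $K\le g$, so these steps take time $|\mathcal S|\,n^{O(1)}$. Define

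$$\gamma_p(u)=\max\{0,\;2(1-u)^p-1\}.$$

**Theorem 4.** *Fix $\epsilon>0$, and let $K$ be part of the input.*

*(a) Let $p\in\{1,2\}$ and $u\in(0,1)$. There are a constant $\alpha=\alpha(u,\epsilon)>0$ and a deterministic algorithm with running time $N^{\gamma_p(u)+\epsilon}n^{O(1)}$ that returns at most $K$ tuples with $U(C)\ge\alpha\cdot\mathrm{OPT}$ whenever $\mathrm{OPT}\ge u$. Under SETH, no algorithm with an exponent below $\gamma_p(u)$ can guarantee $U(C)>0$ on these inputs.*

*(b) Let $p=1$ and $\delta\in(0,1/2]$. A deterministic algorithm with running time $N^{1-2\delta+\epsilon}n^{O(1)}$ returns at most $K$ tuples with*

$$U(C)\ge(1-1/e)(\mathrm{OPT}-\delta).$$

*Under SETH, the exponent $1-2\delta$ is optimal, even if $1-1/e$ is replaced by any smaller positive constant.*

*Proof.* (a) Write $\delta_p(u)=1-(1-u)^p$, so that $\gamma_p(u)=\max\{0,1-2\delta_p(u)\}$. By continuity, we can choose $u'\in(0,u)$ and $\delta\in(0,1/2]$ with

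$$\xi:=\delta_p(u')-\delta>0,\qquad1-2\delta\le\gamma_p(u)+\epsilon/2.$$

Compute a $\delta$-cover by Theorem 3 with parameter $\epsilon/2$, and run greedy selection on it.

Consider an optimal coreset. The groups whose similarity to it is at least $u'$ contain at least a $u-u'$ fraction of $T^+$. Each such group has $D(G_i,c)\le1-\delta_p(u')$ for some coreset tuple $c$.

Replace each coreset tuple by its representative in the cover. Each of these groups now has similarity at least $1-(1-\xi)^{1/p}\ge\xi/p$. Greedy selection therefore attains utility at least

$$\alpha=(1-1/e)(u-u')\,\xi/p.$$

This suffices because $\mathrm{OPT}\le1$.

For the lower bound, let $0\le\gamma<\gamma_p(u)$, and apply Theorem 1 with $\delta=\delta_p(u)$. Its case (a) has $\mathrm{OPT}\ge u$.

(b) When $p=1$, replacing an optimal coreset by its representatives in a $\delta$-cover decreases $U$ by at most $\delta$. Greedy selection gives the stated guarantee.

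Conversely, let $0\le\gamma<1-2\delta$, and choose $\delta'>\delta$ with $\gamma<1-2\delta'$. The guarantee yields positive utility whenever $\mathrm{OPT}\ge\delta'$. Theorem 1 rules this out at exponent $\gamma$. □

## 6 TIGHT RATIOS FOR THE ERROR BOUND

We now approximate $\Phi$ multiplicatively, so the normalization plays no role. For $K=1$, we split a cell into $k$ blocks. Each evaluated tuple lets us discard one value of one block, and about $N^{1/k}$ evaluations suffice. The following inequality lets us choose the same block for all groups.

**Lemma 3.** *Let $k\ge2$ and $p\in\{1,2\}$, and let $t\in\mathbb R^k$ be a nonnegative unit vector. There is a probability vector $q$ such that every nonnegative $v$ with $\|v\|\le1$ satisfies*

$$\sum_jq_j(1+t_jv_j)^{1/p}\ge\Big(\frac{k+1}{2k}\big(1+\langle t,v\rangle\big)\Big)^{1/p}.$$

*Proof.* Put $\zeta=\langle t,v\rangle\in[0,1]$. For $p=1$, take $q$ uniform. The inequality is then equivalent to $(k-1)(1-\zeta)\ge0$.

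For $p=2$, take $q_j$ proportional to $\sqrt{1+t_j^2}$. For $a,b\ge1$, we have

$$\sqrt{ab}=\frac{a+b}2-\frac{(a-b)^2}{2(\sqrt a+\sqrt b)^2}\ge\frac{a+b}2-\frac{(a-b)^2}8.$$

Also, $\sum_j(t_j^2-t_jv_j)^2\le\|t-v\|^2\le2(1-\zeta)$. Therefore

$$\begin{aligned}\sum_j\sqrt{(1+t_j^2)(1+t_jv_j)}&\ge k+1-\tfrac34(1-\zeta)\\&\ge(k+1)\Big(1-\frac{1-\zeta}4\Big)\ge(k+1)\sqrt{\frac{1+\zeta}2},\end{aligned}$$

where the second step uses $k\ge2$. Divide by $\sum_j\sqrt{1+t_j^2}$, which is at most $\sqrt{k(k+1)}$. □

**Theorem 5.** *Let $p\in\{1,2\}$ and $K=1$.*

*(a) For every fixed integer $k\ge2$ and $\epsilon>0$, a deterministic algorithm with running time $N^{1/k+\epsilon}n^{O(1)}$ minimizes $\Phi$ within a factor $(2k/(k+1))^{1/p}+\epsilon$.*

*(b) Assume SETH, and let $0<\gamma<1$. No algorithm with running time $N^\gamma n^{O(1)}$ achieves a constant factor below $(2/(1+\gamma))^{1/p}$.*

The two ratios coincide at $\gamma=1/k$, up to $\epsilon$.

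*Proof.* (b) Suppose that the factor $\rho$ satisfies $\rho^p<2/(1+\gamma)$. Choose $0<\delta<(1-\gamma)/2$ with $\rho^p(1-\delta)<1$. In case (a) of Theorem 1, the algorithm returns a tuple with $\Phi<1$, and hence with positive utility. This contradicts that theorem.

(a) Choose a small $\eta\le\min\{\epsilon,1/2\}$. Enumerate the separators $Z$ with $|Z|\le1+3/\eta$ and the $Z$-cells $J$ whose factors all have size at most $N^\eta$.

[Blocks.] Merge the pieces into $k$ blocks, always adding the next piece to the block with the smallest product of factor sizes. That product is at most $N^{1/k}$. We obtain $J=J_1\times\dots\times J_k$ with $|J_j|\le N^{1/k+\eta}$. An empty block has a single, empty partial tuple.

Every $Z$-cell $X$ likewise factors as $X_1\times\dots\times X_k$. Let $\mathcal M_j$ be the set given by Lemma 2 for the family of all $X_j$.

[Elimination.] For each $(\mu_1,\dots,\mu_k)\in\prod_j\mathcal M_j$, let $L_j$ list the elements of $J_j$ for which $\mu_j$ is an anchor, in nondecreasing distance from $\mu_j$. While all lists are nonempty, do the following.

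1. Record the tuple $w$ formed by their first elements. Put $\tau_j=\|w_j-\mu_j\|$.
2. For each group, find a cell $X^i\subseteq G_i$ with $D(X^i,w)=D(G_i,w)$. Compute
$$a_{ij}=D(X^i_j,w_j),\qquad b_{ij}=\tau_j^2+D(X^i_j,\mu_j),\qquad\lambda_{ij}=a_{ij}+(1-\eta)\sum_{j'\ne j}b_{ij'}.$$
3. Choose $j$ maximizing $\Lambda_j=\sum_i(|G_i|/N)\,\lambda_{ij}^{1/p}$, and delete $w_j$ from $L_j$.

Return the best recorded tuple. There are $n^{O(1)}$ runs, each with at most $kN^{1/k+\eta}$ iterations, which gives the time bound.

[Discarded tuples.] Let $c\in\prod_{j'}L_{j'}$ satisfy $c_j=w_j$. The order of the lists gives $\|c_{j'}-\mu_{j'}\|\ge\tau_{j'}$. By (2) and (3), $D(G_i,c)\ge D(X^i,c)\ge\lambda_{ij}$. Thus

$$\Phi(\{c\})\ge\Lambda_j. \tag{4}$$

[The recorded tuple.] Let $\vartheta=\big((1-\eta)(k+1)/(2k)\big)^{1/p}$. We claim that

$$\max_j\Lambda_j\ge\vartheta\,\Phi(\{w\}). \tag{5}$$

Let $\tau=(\sum_j\tau_j^2)^{1/2}$ and $t_j=\tau_j/\tau$. If $\tau=0$, let $t$ be any nonnegative unit vector. Take $q$ from Lemma 3, and note that it does not depend on the group.

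Fix a group $i$. Write $r_j^2=D(X^i_j,\mu_j)$, $r^2=\sum_jr_j^2$ and $B=\sum_jb_{ij}=\tau^2+r^2$. The triangle inequality and (3) give

$$(1-\eta)b_{ij}\le a_{ij}\le b_{ij}+2\tau_jr_j. \tag{6}$$

Suppose first that $B>0$, and put $z_j=\max\{0,a_{ij}-b_{ij}\}/B$. Set $v_j=z_j/t_j$ if $\tau_j>0$, and $v_j=0$ otherwise. By (6), $z_j=t_jv_j$ for all $j$, and $\|v\|\le2\tau r/B\le1$. Also by (6),

$$D(G_i,w)=\sum_ja_{ij}\le B\big(1+\langle t,v\rangle\big),\qquad\lambda_{ij}\ge(1-\eta)B(1+t_jv_j).$$

Lemma 3 now gives $\sum_jq_j\lambda_{ij}^{1/p}\ge\vartheta\,D(G_i,w)^{1/p}$. This also holds if $B=0$, since then $D(G_i,w)=0$. Summing over the groups with weights $|G_i|/N$ proves (5).

[Conclusion.] Let $c^*$ be optimal. By Lemmas 1 and 2, some run starts with $c^*\in\prod_jL_j$. That run ends with an empty list, so it deletes a component of $c^*$. At the first such deletion, (4) and (5) give $\Phi(\{w\})\le\Phi(\{c^*\})/\vartheta$. For sufficiently small $\eta$, this is the claimed ratio. □

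## 7 CONCLUSION

Under SETH, we determined how the cost of group-based coreset selection depends on the size of a tree-shaped join. With per-table normalization and optimal similarity at least $u$, a constant-factor approximation has exponent exactly $\max\{0,2(1-u)^p-1\}$. Without such a promise, RECON's linear dependence on $N$ cannot be improved by any fixed power.

For multiplicative approximation of the error bound, our results are tight for $K=1$ at the exponents $1/k$. The other positive exponents, and the corresponding trade-off for $K\ge2$, are not settled here.
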